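# A Simple Algorithm for $K_{t,t}$-Free $t$-Factors in Bipartite Graphs with Weights Vertex-Induced on Each $K_{t,t}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a simple bipartite graph with $n$ vertices and $m$ edges, an integer $t\ge 2$, and edge weights that are vertex-induced on every $K_{t,t}$. Takazawa proved that a minimum-weight $K_{t,t}$-free $t$-factor, if one exists, can be found combinatorially in $\mathrm{O}(tn^2m+tn^3\log n)$ time, and deduced a dual integrality theorem for integer weights. We give a short self-contained proof of both results, with running time $\mathrm{O}(tn^2m+n^3\log n)$. The algorithm neither shrinks subgraphs nor adds vertices, and it treats all $t\ge2$ alike. Its analysis rests on one identity, which expresses the difference of two edge sets as a flow.

## 1 Introduction

Let $G=(U,V;E)$ be a simple bipartite graph with $n$ vertices and $m$ edges, and let $t\ge2$ be an integer. An edge set in which all degrees are at most $t$ is a *$t$-matching*, and one in which all degrees equal $t$ is a *$t$-factor*. It is *$K_{t,t}$-free* if it misses at least one edge of each subgraph isomorphic to $K_{t,t}$. For $t=2$ we obtain the square-free 2-factors, which arise as a relaxation of Hamilton cycles.

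The unweighted problem is well understood. For $t=2$, a min-max formula is due to Z. Király [5] and a combinatorial algorithm to Hartvigsen [4]. Frank [2] extended the formula to every $t$, and Pap [9] developed another combinatorial algorithm.

With arbitrary weights the problem is NP-hard already for $t=2$ (see [2]). A vector $w\in\mathbf R^E$ is called *vertex-induced* on a subgraph $S$ if some function $\pi_S$ on the vertices of $S$ satisfies $w(uv)=\pi_S(u)+\pi_S(v)$ for all edges $uv$ of $S$. For weights that are vertex-induced on every $K_{t,t}$, Makai [6] proved a dual integrality theorem. Under the same assumption, Takazawa [10] gave an $\mathrm O(tn^2m+tn^3\log n)$ primal-dual algorithm, and he later placed the problem in a wider framework [11]. These algorithms shrink forbidden subgraphs. Paluch and Wasylkiewicz [7] replaced shrinking by gadgets with half-edges. Their algorithm, which is faster, is the simplest earlier one known to us.

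Here we reprove the main results of [10], namely its Theorems 4.2 and 4.3, under the same assumption on the weights. We find a minimum-weight $K_{t,t}$-free $t$-factor, or decide that none exists, in $\mathrm O(tn^2m+n^3\log n)$ time. When such a factor exists and the weights are integers, we also obtain an integral optimal dual solution in which the $K_{t,t}$'s with positive multipliers are vertex-disjoint. Our aim is a simpler proof, and we claim no improvement on the running time of [7].

The simplification is that we never analyze which forbidden subgraphs a whole augmenting path can create. In [10] this takes a shortcut argument, which is also used to follow paths through later shrinkings. A gadget approach must decide which of the possibly overlapping copies of $K_{t,t}$ receive gadgets, and must show that an augmentation completes no copy. We allow the path to create forbidden subgraphs, and stop just before the first one appears. Overlaps are then ruled out by the fact that a $K_{t,t}$ in a $t$-matching is a connected component. To bound the number of stops, we compare the weight of the current $t$-matching with that of an earlier one. The identity used in this comparison (Proposition 2.1) also justifies switching along a path and settles the infeasible case. Thus no unweighted algorithm or min-max formula is needed.

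Several ingredients are borrowed. Shortest paths with potentials go back to Edmonds and Karp [1] and Tomizawa [12]. The scheme of keeping a disjoint family of almost complete $K_{t,t}$'s, enlarged at an obstruction and reduced when a shortest path crosses a member, is that of [10]. Our release arcs correspond to its shrunk edges. Switching only an initial part of a path is Pap's idea [9], also used in [11]. Choosing the two ends of the missing edge of a $K_{t,t}$ independently is the idea behind the half-edge gadgets [7, 8], and our slide arcs are a residual form of it. What is new, to our knowledge, is the comparison argument in Proposition 3.4, which lets these ingredients work together without the structural analysis.

Section 2 introduces the auxiliary graph and the identity. Section 3 contains the algorithm and the two theorems, and Section 4 comments on the initialization.

We end the introduction with notation. In an edge $uv$ we always have $u\in U$ and $v\in V$. The family of subgraphs of $G$ isomorphic to $K_{t,t}$ is $\mathcal S$, and $S\in\mathcal S$ has color classes $U(S)$, $V(S)$ and edge set $E(S)$. The degree of a vertex $z$ in an edge set $M$ is $\deg_M(z)$, and $\delta z$ is the set of edges at $z$. For a function $f$ and a set or multiset $X$, we write $f(X)$ for the sum of $f$ over $X$. Paths do not repeat vertices. For a multiset $A$ of arcs, $\partial_A(z)$ is the number of arcs leaving $z$ minus the number entering $z$. We use the following standard fact.

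> $(\ast)$ If $\partial_A(z)<0$, then $A$ contains a path to $z$ from some vertex $y$ with $\partial_A(y)>0$.

Indeed, no arc of $A$ enters the set of vertices from which $z$ can be reached in $A$, so the sum of $\partial_A$ over this set is nonnegative.

## 2 An Auxiliary Graph for $K_{t,t}$-Free $t$-Matchings

From now on, $w\in\mathbf R^E$ is vertex-induced on every $S\in\mathcal S$. A *state* is a triple $(M,\mathcal F,p)$ in which

- $M$ is a $t$-matching, not necessarily $K_{t,t}$-free;
- $\mathcal F\subseteq\mathcal S$ consists of vertex-disjoint subgraphs, each with exactly one edge outside $M$;
- $p\in\mathbf R^{U\cup V}$.

The members of $\mathcal F$ are *blocks*. The edge of a block $S$ outside $M$ is its *hole*, written $e_S=u_Sv_S$. An edge belonging to no block is *outer*. Define the reduced weight by
$$c(uv)=w(uv)-p(u)+p(v).$$
The state is *feasible* if
$$c(e)\le 0\ \text{ for outer } e\in M,\qquad c(e)\ge0\ \text{ for outer } e\notin M,\tag{1}$$
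$$c(e)\le c(e_S)\le 0\ \text{ for } S\in\mathcal F \text{ and } e\in E(S).\tag{2}$$

The auxiliary directed graph $H$ of a state has vertex set $U\cup V$ and the following arcs, where $S$ ranges over the blocks.

| Name | Arc | Present for | Length $l$ |
|---|---|---|---|
| outer arc | $(u,v)$ | outer $uv\notin M$ | $c(uv)$ |
| outer arc | $(v,u)$ | outer $uv\in M$ | $-c(uv)$ |
| slide arc | $(v,v_S)$ | $v\in V(S)\setminus\{v_S\}$ | $c(e_S)-c(u_Sv)$ |
| release arc | $(v_S,u_S)$ | every $S$ | $-c(e_S)$ |
| slide arc | $(u_S,u)$ | $u\in U(S)\setminus\{u_S\}$ | $c(e_S)-c(uv_S)$ |

A slide arc represents moving one end of a hole. For an edge $e=uv$ of a block $S$, let $Q_e$ be the path $v\to v_S\to u_S\to u$, with the first arc omitted if $v=v_S$ and the last omitted if $u=u_S$. Since $w$, and hence $c$, is vertex-induced on $S$, we have
$$l(Q_e)=c(u_Sv_S)-c(u_Sv)-c(uv_S)=-c(e).\tag{3}$$
This is our only use of the assumption on $w$. By (3), the slide arcs of $Q_e$ have total length $c(e_S)-c(e)$. It follows that *a state is feasible if and only if all arcs of $H$ have nonnegative length*.

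Let $N\subseteq E$ miss at least one edge of every block. We encode the change from $M$ to $N$ by a multiset $A(N)$ of arcs of $H$. Take the arcs of the outer edges on which $M$ and $N$ differ. For each block $S$, add the paths $Q_e$ for all $e\in E(S)\setminus N$, and then discard one copy of the release arc. Note that $A(N)$ contains the release arc of $S$ only if $N$ misses two or more edges of $S$.

**Proposition 2.1.** *If $N\subseteq E$ misses at least one edge of every block, then $A=A(N)$ satisfies*
$$l(A)=c(N)-c(M),\qquad
\partial_A(z)=\begin{cases}\deg_N(z)-\deg_M(z)&(z\in U),\\ \deg_M(z)-\deg_N(z)&(z\in V).\end{cases}$$

*Proof.* Turn $M$ into $N$ by adding and deleting the outer edges on which they differ and, in each block $S$, by adding $e_S$ and then deleting $E(S)\setminus N$. Each deletion of an edge $uv$ is represented in $A$ by a $v$-$u$ path of length $-c(uv)$; inside a block this is (3). Each addition of an outer edge $uv$ is represented by an arc $(u,v)$ of length $c(uv)$. Discarding the release arc of $S$ affects $l(A)$ and $\partial_A$ exactly as would including an arc $(u_S,v_S)$ of length $c(e_S)$, and so accounts for the addition of $e_S$. Summing over all additions and deletions gives both formulas. □

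In the other direction, let $P$ be a path in $H$ without release arcs. Define $M\oplus P$ from $M$ by changing the membership of each outer edge whose arc lies on $P$, and by moving the hole of each block $S$ to $u'v'$. Here $u'=u$ if $P$ has a slide arc $(u_S,u)$, and $u'=u_S$ if it has none. Likewise, $v'=v$ if $P$ has a slide arc $(v,v_S)$, and $v'=v_S$ if it has none. This is well defined, because $P$ leaves $u_S$ at most once and enters $v_S$ at most once.

Let $U^\circ$ and $V^\circ$ be the sets of vertices of $U$ and $V$, respectively, whose degree in $M$ is less than $t$.

**Proposition 2.2.** *In a feasible state, let $P$ be a path of length zero without release arcs, from a vertex of $U^\circ$ to a vertex $z\in U\cup V^\circ$. Put $N=M\oplus P$. Then $(N,\mathcal F,p)$ is a feasible state and $c(N)=c(M)$. If $z\in V^\circ$, then $|N|=|M|+1$. If $z\in U$, then $\deg_N(z)<t$, and $\deg_N=\deg_M$ on $V$.*

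*Proof.* We may assume that $P$ has an arc. By construction, $A(N)$ is the arc set of $P$. Proposition 2.1 therefore gives $c(N)=c(M)$ and shows that only two degrees change. The degree of the first vertex rises by one. The degree of $z$ rises by one if $z\in V^\circ$ and falls by one if $z\in U$. Thus $N$ is a $t$-matching with the stated size and degrees.

All arcs of $P$ have length zero. Hence the outer edges that change have $c=0$, and each new hole has the same reduced weight as the old one by (3). So (1) and (2) are preserved. □

## 3 A Weighted $K_{t,t}$-Free $t$-Factor Algorithm

We may assume that $|U|=|V|\ge t$ and $m\ge tn/2$, since a nonempty graph violating these conditions has no $t$-factor. As in [10], consider the relaxation
$$\begin{array}{llll}
(\mathrm P_t)&\text{minimize}& wx\\
&\text{subject to}& x(\delta z)=t&(z\in U\cup V),\\
&& x(E(S))\le t^2-1&(S\in\mathcal S),\\
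&& 0\le x(e)\le1&(e\in E),
\end{array}$$
and its dual
$$\begin{array}{llll}
(\mathrm D_t)&\text{maximize}& t\,(p(U)-p(V))-q(E)-(t^2-1)\,r(\mathcal S)\\
&\text{subject to}& p(u)-p(v)-q(e)-\displaystyle\sum_{S:\,e\in E(S)}r(S)\le w(e)&(e=uv\in E),\\
&& q,r\ge0.
\end{array}$$

Feasible states supply certificates of optimality.

**Proposition 3.1.** *Let $(M,\mathcal F,p)$ be a feasible state in which $M$ is a $K_{t,t}$-free $t$-factor. Put $r(S)=-c(e_S)$ for $S\in\mathcal F$, put $r(S)=0$ for $S\notin\mathcal F$, and let*
$$q(e)=\begin{cases}c(e_S)-c(e)&(e\in E(S),\ S\in\mathcal F),\\ \max\{0,-c(e)\}&(e\text{ is outer}).\end{cases}$$
*Then the incidence vector of $M$ is optimal for $(\mathrm P_t)$, and $(p,q,r)$ is optimal for $(\mathrm D_t)$.*

*Proof.* By (2), we have $q,r\ge0$. The dual constraint for $e$ reads $c(e)+q(e)+\sum_{S:\,e\in E(S)}r(S)\ge0$. It holds for every edge. It is tight on the edges of blocks and, by (1), on the outer edges of $M$. Moreover, $q$ vanishes outside $M$, and $r(S)>0$ implies $|M\cap E(S)|=t^2-1$. The two solutions are thus feasible and satisfy complementary slackness. □

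The following algorithm looks for such a state.

**Algorithm Partial Switching**

**Step 0:** Start with $M=\emptyset$ and $\mathcal F=\emptyset$. Let $p=\min_{e\in E}w(e)$ on $U$ and $p=0$ on $V$.

**Step 1:** If $M$ is a $t$-factor, return it. Otherwise, if $H$ has no $U^\circ$-$V^\circ$ path, report that $G$ has no $K_{t,t}$-free $t$-factor and stop.

**Step 2:** Among the shortest $U^\circ$-$V^\circ$ paths with respect to $l$, choose a path $P$ with the fewest release arcs. For every vertex $z$, let $d(z)$ be the smaller of $l(P)$ and the distance from $U^\circ$ to $z$. Replace $p$ by $p-d$.

**Step 3:** If $P$ contains a release arc, remove the block of one such arc from $\mathcal F$ and go to Step 1.

**Step 4:** Let $s_0,\dots,s_{k-1}$ be the vertices of $U$ on $P$, in order. For $i<k$, put $M_i=M\oplus P_i$, where $P_i$ is the initial part of $P$ ending at $s_i$. Put $M_k=M\oplus P$.

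- If $M_0,\dots,M_k$ are all $K_{t,t}$-free, replace $M$ by $M_k$. We call this an *augmentation*.
- Otherwise, take the least $i$ such that $M_{i+1}$ contains some $S\in\mathcal S$. Replace $M$ by $M_i$ and insert $S$ into $\mathcal F$.

Go to Step 1.

We first verify that the output is correct.

**Proposition 3.2.** *After every step, $(M,\mathcal F,p)$ is a feasible state and $M$ is $K_{t,t}$-free.*

*Proof.* This holds after Step 0. Step 2 adds $d(y)-d(z)$ to the length of each arc $(y,z)$. Before the update we have $d(z)\le d(y)+l(y,z)$, with equality on $P$. Hence all lengths stay nonnegative, and those on $P$ become zero. In particular, a block $S$ removed in Step 3 has $c(e_S)=0$, so its edges satisfy (1) when they become outer.

In Step 4, every $(M_j,\mathcal F,p)$ is a feasible state by Proposition 2.2. Since $M_0=M$, the $t$-matching that we keep is $K_{t,t}$-free. It remains to justify the insertion of $S$.

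Being $t$-regular, $S$ is a connected component of the $t$-matching $M_{i+1}$. Every block $T$ has all but one of its edges in $M_{i+1}$, and these edges connect its $2t$ vertices because $t\ge2$. If $T$ met $S$, we would therefore have $T=S$, which is impossible as $M_{i+1}$ misses an edge of $T$. So $S$ is disjoint from all blocks, and its edges are outer.

An outer edge of $M_{i+1}\setminus M_i$ comes from an arc with tail in $U$, and this can only be the arc of $P$ leaving $s_i$. As $M_i$ is $K_{t,t}$-free, it follows that $M_i$ misses exactly one edge of $S$, and that this edge is incident to $s_i$ and has $c=0$. The other edges of $S$ have $c\le0$ by (1). Thus $S$ satisfies (2). □

This proof and Proposition 2.2 also show the following.
$$\text{Just after } S \text{ is inserted, some vertex of } U(S)\text{, namely } s_i\text{, lies in } U^\circ.\tag{4}$$

**Proposition 3.3.** *If $G$ has a $K_{t,t}$-free $t$-factor and $M$ is not a $t$-factor, then $H$ has a $U^\circ$-$V^\circ$ path.*

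*Proof.* Let $N$ be such a factor. By Proposition 2.1, $\partial_{A(N)}$ is positive exactly on $U^\circ$ and negative exactly on $V^\circ$, which is nonempty. Apply $(\ast)$. □

We next bound the number of iterations. The augmentations divide the execution into *phases*. Call a block *new* if its latest insertion took place in the current phase.

**Proposition 3.4.** *Step 3 never removes a new block.*

*Proof.* Consider the state at the beginning of Step 2. Let $R$ be the set of vertices reachable from $U^\circ$ by paths of length zero without release arcs. It suffices to prove that $u_S\in R$ for every new block $S$. Indeed, if $P$ used the release arc $(v_S,u_S)$, we could then replace the part of $P$ up to $u_S$ by such a path. After deleting cycles, we would have a path that is no longer than $P$ and has fewer release arcs.

Suppose that some new block $S$ has $u_S\notin R$, and choose the most recently inserted one. Let $N$ be the $t$-matching held just after $S$ was inserted. By Proposition 2.2, the degrees on $V$ are constant during a phase, so $\deg_N=\deg_M$ on $V$. We claim that the current reduced weights satisfy
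$$c(N)\le c(M).\tag{5}$$
Equality held just after the insertion. Steps 3 and 4 change neither side. Step 2 adds
$$\sum_{u\in U}d(u)\bigl(\deg_N(u)-\deg_M(u)\bigr)$$
to $c(N)-c(M)$. No term of this sum is positive, since $d\ge0$ and $d(u)>0$ implies $\deg_M(u)=t$. This proves (5).

As $N$ is $K_{t,t}$-free, Proposition 2.1 applies to it. Lengths are nonnegative, so (5) forces every arc of $A(N)$ to have length zero. Furthermore, $N$ misses exactly one edge of $S$ and of each current block whose latest insertion preceded that of $S$. Hence every release arc in $A(N)$ belongs to a more recent block, and its head is in $R$ by the choice of $S$. Consequently, no arc of $A(N)$ leaves $R$.

By (4), some $u\in U(S)$ has $\deg_N(u)<t$. All vertices of $U(S)$ have degree $t$ in $M$, because $u_S\notin R\supseteq U^\circ$. Thus $\partial_{A(N)}(u)<0$. By Proposition 2.1, $\partial_{A(N)}$ vanishes on $V$ and can be positive only on $U^\circ$. So $(\ast)$ gives a path in $A(N)$ from $U^\circ$ to $u$, and this path stays in $R$. It visits $u_S$, since either $u=u_S$ or $(u_S,u)$ is the only arc of $H$ entering $u$. This contradicts $u_S\notin R$. □

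Since blocks are disjoint, there are never more than $n/(2t)$ of them. By Proposition 3.4, a phase therefore has at most $n/(2t)$ removals and at most $n/(2t)$ insertions. There are at most $tn/2$ augmentations, so the algorithm performs $\mathrm O(n^2)$ iterations.

Let $D\ge m$ be the time for a shortest path computation with $n$ vertices, at most $m$ arcs and nonnegative lengths. Steps 1–3 take $\mathrm O(D)$ time. One computation finds the distances from $U^\circ$. A second, restricted to the arcs that are tight for these distances, finds $P$: it gives length one to release arcs and zero to the others, and its targets are the nearest vertices of $V^\circ$.

In Step 4, consecutive sets $M_i$ and $M_{i+1}$ differ in a bounded number of edges. If $M_i$ is $K_{t,t}$-free, the proof of Proposition 3.2 shows that a $K_{t,t}$ in $M_{i+1}$ must be the component containing $s_i$. A search from $s_i$, abandoned once it has seen more than $2t$ vertices, tests this in $\mathrm O(t^2)$ time. So Step 4 takes $\mathrm O(t^2n)=\mathrm O(tm)$ time.

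The total is $\mathrm O(n^2(D+tm))$, which is within the bound $\mathrm O(tn^2D)$ of [10]. Fredman and Tarjan [3] showed that one may take $D=\mathrm O(m+n\log n)$. Together with Propositions 3.1–3.3, this proves the main theorem.

**Theorem 3.5.** *Let $G$ be a simple bipartite graph, let $t\ge2$, and let $w\in\mathbf R^E$ be vertex-induced on every $K_{t,t}$ in $G$. In $\mathrm O(tn^2m+n^3\log n)$ time,* Algorithm Partial Switching *finds a minimum-weight $K_{t,t}$-free $t$-factor or decides that none exists. The only operations it applies to weights are addition, subtraction and comparison.*

If $w$ is integral, then so is $p$ throughout the algorithm, and so are the vectors $q$ and $r$ of Proposition 3.1. The support of $r$ is contained in $\mathcal F$. This gives the integrality theorem.

**Theorem 3.6.** *Under the assumptions of Theorem 3.5, suppose that $G$ has a $K_{t,t}$-free $t$-factor. Then the optimum of $(\mathrm P_t)$ is attained by an integral vector. The optimum of $(\mathrm D_t)$ is attained by some $(p,q,r)$ for which the subgraphs $S$ with $r(S)>0$ are vertex-disjoint, and which is integral if $w$ is integral.*

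## 4 Concluding Remarks

The analysis uses nothing about Step 0 except that it produces a feasible state with a $K_{t,t}$-free $t$-matching. One may therefore begin by solving the unrestricted problem. If $G$ has a $t$-factor, the successive shortest path method [1, 12] finds one of minimum weight in $\mathrm O(tnD)$ time, together with a potential satisfying (1) for $\mathcal F=\emptyset$.

The copies of $K_{t,t}$ in this factor are components. Delete an edge of largest reduced weight from each, and take these copies as the blocks. The resulting state is feasible, and its $t$-matching is $K_{t,t}$-free and at most $n/(2t)$ edges short of a $t$-factor. From this state the algorithm needs only $\mathrm O(n^2/t^2)$ iterations.

## References

[1] Edmonds, J., and Karp, R. M.: Theoretical improvements in algorithmic efficiency for network flow problems, *Journal of the ACM*, 19 (1972), 248–264.

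[2] Frank, A.: Restricted $t$-matchings in bipartite graphs, *Discrete Applied Mathematics*, 131 (2003), 337–346.

[3] Fredman, M. L., and Tarjan, R. E.: Fibonacci heaps and their uses in improved network optimization algorithms, *Journal of the ACM*, 34 (1987), 596–615.

[4] Hartvigsen, D.: Finding maximum square-free 2-matchings in bipartite graphs, *Journal of Combinatorial Theory, Series B*, 96 (2006), 693–705.

[5] Király, Z.: $C_4$-free 2-factors in bipartite graphs, Technical report, TR-2001-13, Egerváry Research Group, 1999.

[6] Makai, M.: On maximum cost $K_{t,t}$-free $t$-matchings of bipartite graphs, *SIAM Journal on Discrete Mathematics*, 21 (2007), 349–360.

[7] Paluch, K., and Wasylkiewicz, M.: Restricted $t$-matchings via half-edges, in *Proceedings of the 29th Annual European Symposium on Algorithms*, LIPIcs 204, 2021, 73:1–73:17.

[8] Paluch, K., and Wasylkiewicz, M.: Clique-free $t$-matchings in degree-bounded graphs, arXiv:2405.00429, 2024.

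[9] Pap, G.: Combinatorial algorithms for matchings, even factors and square-free 2-factors, *Mathematical Programming*, 110 (2007), 57–69.

[10] Takazawa, K.: A weighted $K_{t,t}$-free $t$-factor algorithm for bipartite graphs, *Mathematics of Operations Research*, 34 (2009), 351–362. Theorem numbers refer to the technical report METR 2008-07, University of Tokyo.

[11] Takazawa, K.: Excluded $t$-factors in bipartite graphs: Unified framework for nonbipartite matchings, restricted 2-matchings, and matroids, arXiv:1708.00582, 2017.

[12] Tomizawa, N.: On some techniques useful for solution of transportation network problems, *Networks*, 1 (1971), 173–194.
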